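# Sharp exponents for nearest neighbor fused lasso estimators of rough graphons

Claude

*Autonomous unpublished manuscript*

## Abstract

Padilla and Chen (2018) estimate a graphon by ordering the nodes along a nearest neighbor tour and applying the 2D fused lasso. When the tour uses an inner product metric and the graphon is piecewise Hölder of exponent $\alpha\le 1/2$, they bound the mean squared error by $n^{-\alpha/2}$ up to logarithms. They leave open whether the method converges when the tour uses the Hamming distance. We find the exact worst-case exponents of both estimators, in their sample-split form, on piecewise Hölder classes. For the inner product metric the exponent is $2\alpha/3$ when $\alpha\le1/2$. For the Hamming distance it is $\alpha/(1+\alpha)$ when $\alpha\le 1/3$. In this last range the Hamming distance is therefore polynomially better in the worst case. The lower bounds come from explicit two-piece graphons, depending on $n$, that steer the tour. They hold for every starting node and every tuning parameter.

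## 1 Introduction

Consider a network on $n$ nodes with a symmetric adjacency matrix $A$ that has zero diagonal and satisfies

$$
A_{ij}\sim \mathrm{Bernoulli}(\theta_{ij})\quad(i<j),\qquad \theta_{ij}=f(\xi_i,\xi_j),\qquad \xi_1,\dots,\xi_n\overset{\text{iid}}{\sim}U[0,1].
$$

The edges are independent given the $\xi_i$. The graphon $f:[0,1]^2\to[0,1]$ is symmetric and may depend on $n$. The task is to estimate $\theta$.

Padilla and Chen (2018) turn this task into image denoising. They compute distances between nodes, arrange the nodes by the nearest neighbor (NN) heuristic for the traveling salesman problem, and apply the fused lasso to the rearranged matrix. An inner product distance gives the estimator NN-FL, and the Hamming distance gives $\ell_1$-FL. They prove the rate $n^{-\alpha/2}$, up to logarithms, for NN-FL when $\alpha\le1/2$. They ask what happens for larger $\alpha$, and how $\ell_1$-FL converges.

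This paper determines how far these guarantees can be improved for rough graphons. A lower bound requires control of the path that a greedy algorithm takes through random points under noisy distances. We obtain this control by building the desired path into the graphon.

### 1.1 Summary of results

All results concern the sample-split estimators of Section 2. The Hölder constant $L\ge1$ and the permitted number of pieces $r\ge2$ are fixed. We omit logarithmic factors here, and $\varepsilon>0$ is arbitrary.

1. On piecewise Hölder graphons, NN-FL has error at most $n^{-\min(2\alpha/3,\,1/3)}$ for every $\alpha\in(0,1]$. For $\alpha<3/4$, there are such graphons on which its error is at least $n^{-2\alpha/3-\varepsilon}$ for all tuning parameters. Its exponent is thus exactly $2\alpha/3$ for $\alpha\le1/2$, which is the whole range of Theorem 1 of Padilla and Chen.

2. On the same classes, $\ell_1$-FL has error at most $n^{-\min(\alpha/(1+\alpha),\,1/4)}$. For $\alpha\le1/3$, there are such graphons on which its error is at least $n^{-\alpha/(1+\alpha)-\varepsilon}$ for all tuning parameters.

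3. It follows that for $\alpha<3/8$ the worst-case error of $\ell_1$-FL is polynomially smaller than that of NN-FL, even if NN-FL is tuned by an oracle.

### 1.2 Notation

Let $[m]=\{1,\dots,m\}$, $f_i=f(\xi_i,\cdot)$ and $T_{ij}=\int_0^1f_if_j$. The symbol $\|\cdot\|$ denotes the Euclidean, Frobenius or $L^2$ norm. Positive constants $c,C$ may change between occurrences and depend only on fixed parameters. An event holds *with high probability* (w.h.p.) if its probability tends to one, uniformly over the graphons under consideration. We always take $n$ sufficiently large.

### 1.3 Previous work

Ordering followed by total variation smoothing was proposed by Chan and Airoldi (2014), who sort by degree. The inner product distance, and the device of using it to control $\|f_i-f_j\|^2$, come from Zhang, Levina and Zhu (2017). Wei, Padilla and Sharpnack (2018) replace the tour with a nearest neighbor graph. Janssen, Lin and Smith (2026) derive graphon estimators from estimates of the latent order. The direct distance between observed rows has a bias of constant order, as Issartel (2021) discusses, so even the consistency of $\ell_1$-FL is not evident.

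For Hölder graphons with $\alpha<1$, the minimax exponent is $2\alpha/(1+\alpha)$ (Gao, Lu and Zhou, 2015). Singular value thresholding attains $2\alpha/(1+2\alpha)$ (Xu, 2018), and Luo and Gao (2024) give lower bounds for low-degree polynomials. The exponents found here are smaller than both of these. They are limits of the two tour-based estimators and do not follow from general lower bounds.

For a known ordering, Hütter and Rigollet (2016) prove the oracle inequality that we adapt below. Chatterjee and Goswami (2021) and Zhang (2026) give finer risk bounds for piecewise constant images. Rosenkrantz, Stearns and Lewis (1977) bound the length of an NN tour and construct bad deterministic instances. Pritchard (2007) gives instances in which the tour circles a ring repeatedly. Our tours also circle a ring, but they must do so on a random sample from a piecewise Hölder graphon. We know of no earlier sharp analysis of NN-FL and no convergence rate for $\ell_1$-FL.

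## 2 General setting

### 2.1 Nearest neighbor orderings

Put $m=\lfloor n/2\rfloor$, $V=[n]\setminus[m]$ and $N=|V|$. Given a distance on $V$, an *NN ordering* $\tau:[N]\to V$ starts at any node and repeatedly moves to a closest unvisited node.

### 2.2 The estimators

Given $\tau$, arrange the rows and columns of matrices indexed by $V\times V$ in the order $\tau$. Let $\nabla$ be the incidence operator of the resulting $N\times N$ grid. For $\lambda\ge0$ define

$$
\hat\theta=\arg\min_{X}\ \tfrac12\|A_{V,V}-X\|^2+\lambda\|\nabla X\|_1,\qquad 
\mathrm{MSE}(\tau,\lambda)=N^{-2}\|\hat\theta-\theta_{V,V}\|^2 .
$$

This loss agrees with that of Padilla and Chen up to a constant factor and a diagonal term of order $1/n$. From now on we write $\theta$ for $\theta_{V,V}$.

### 2.3 The two distances

For $i,j\in V$ let

$$
\delta(i,j)=\frac1m\max_{k\in[m]}\big|\langle A_{i,[m]}-A_{j,[m]},A_{k,[m]}\rangle\big|,\qquad 
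d(i,j)=\frac1m\|A_{i,[m]}-A_{j,[m]}\|_1 .
$$

NN-FL uses a multiple of $\sqrt\delta$, which has the same NN orderings as $\delta$. The estimator $\ell_1$-FL uses $d$. In the upper bounds, the starting node and the tie-breaking must not use $A_{V,V}$. In the lower bounds they are arbitrary.

## 3 Analysis of the NN-FL estimator on piecewise Hölder classes

Let $\mathcal H(\alpha,L,r)$ consist of the graphons for which $[0,1]$ splits into at most $r$ intervals such that

$$\sup_z|f(x,z)-f(y,z)|\le L|x-y|^\alpha$$

whenever $x$ and $y$ lie in the same interval. Our upper bound depends on $f$ only through

$$
\mathcal E_n=\frac1N\sum_{i\in V}\min_{k\in[m]}\|f_i-f_k\|_1+\min_{\sigma}\frac1N\sum_{l<N}\|f_{\sigma(l)}-f_{\sigma(l+1)}\|_1,
$$

where $\sigma$ ranges over orderings of $V$. Assumptions 1–2 of Padilla and Chen imply $\mathcal E_n=O_{\mathbb P}((\log n/n)^\alpha)$. Below, $C_0$ is a sufficiently large absolute constant.

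**Theorem 1.** *Let $\tau$ be an NN ordering for $\delta$ and let $\lambda=C_0\log n$. For any graphon, w.h.p.*

$$
\mathrm{MSE}(\tau,\lambda)\le C\Big[\big(\mathcal E_n+\sqrt{\log n/n}\big)\log^2n\Big]^{2/3}.
$$

*If $f\in\mathcal H(\alpha,L,r)$ with $0<\alpha\le1$, this is w.h.p. at most $Cn^{-\min(2\alpha/3,\,1/3)}\log^{5/3}n$.*

The improvement arises because $\delta$ itself satisfies the triangle inequality, while controlling the *squared* distance between rows. Over $s$ steps of the tour, the bound on the distance between rows therefore grows like $\sqrt s$ rather than $s$. The next result shows that the exponent cannot be improved for $\alpha\le 1/2$.

**Theorem 2.** *Fix $0<\alpha<3/4$ and $\varepsilon>0$. There are graphons $f=f^{(n)}\in\mathcal H(\alpha,1,2)$ such that w.h.p. every NN ordering $\tau$ for $\delta$ satisfies*

$$\inf_{\lambda\ge0}\mathrm{MSE}(\tau,\lambda)\ge n^{-2\alpha/3-\varepsilon}.$$

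The two pieces have length $1/2$ each, so for $\alpha\le1/2$ these graphons also satisfy Assumptions 1–2 of Padilla and Chen. The exponent $2\alpha/3$ is therefore exact under those assumptions too.

The example places a signal of height $a\approx n^{-\alpha/3}$ on a circle. A perturbation of size about $n^{-\alpha}$ divides the nodes into many thin lanes around the circle. The tour follows one lane at a time, so the rearranged signal oscillates too quickly for the fused lasso to recover it.

## 4 Analysis of the $\ell_1$-FL estimator

**Theorem 3.** *Let $f\in\mathcal H(\alpha,L,r)$ with $0<\alpha\le1$, let $\tau$ be an NN ordering for $d$, and let $\lambda=C_0\log n$. Then w.h.p.*

$$\mathrm{MSE}(\tau,\lambda)\le Cn^{-\min(\alpha/(1+\alpha),\,1/4)}\log^{5/4}n .$$

The distance $d(i,j)$ estimates $\|f_i-f_j\|^2+v_i+v_j$, where $v_i=\int f_i(1-f_i)$. It is classical that such node weights do not change an optimal tour (Held and Karp, 1970). They can change a greedy tour completely, but their contribution to our bound telescopes.

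**Theorem 4.** *Fix $0<\alpha\le1/3$ and $\varepsilon>0$. There are graphons $f=f^{(n)}\in\mathcal H(\alpha,1,2)$ such that w.h.p. every NN ordering $\tau$ for $d$ satisfies*

$$\inf_{\lambda\ge0}\mathrm{MSE}(\tau,\lambda)\ge n^{-\alpha/(1+\alpha)-\varepsilon}.$$

For $\alpha\le1/3$, the exponent of $\ell_1$-FL is thus exactly half the minimax exponent. The example uses the weights $v_i$ to stack many lanes on top of one another.

## 5 Conclusion

We have found the worst-case exponents of NN-FL for $\alpha\le1/2$ and of $\ell_1$-FL for $\alpha\le1/3$. In these ranges, no sharper analysis and no rule for choosing $\lambda$ can improve them.

For smoother graphons our upper bounds stop at $n^{-1/3}$ and $n^{-1/4}$, because of the noise in the distances. We do not know whether these are sharp. We have also not treated the versions without sample splitting.

## A Proofs

### A.1 Important lemmas

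Let $\zeta(x)=C(\sqrt{x\log n/n}+\log n/n)$ and $\zeta=\zeta(1)$. Put

$$\mu_{ij}=\int f_i+\int f_j-2T_{ij}=\|f_i-f_j\|^2+v_i+v_j .$$

**Lemma 5.** *W.h.p., for all distinct $i,j\in V$ and all $k\in[m]$,*

$$
\big|m^{-1}\langle A_{i,[m]},A_{k,[m]}\rangle-T_{ik}\big|\le\zeta(T_{ik}),\qquad |d(i,j)-\mu_{ij}|\le\zeta(\mu_{ij}),
$$

$$N^{-1}\|\theta_{i,\cdot}-\theta_{j,\cdot}\|^2\le\|f_i-f_j\|^2+\zeta .$$

*Proof.* Condition on the two latent variables involved. The inner product is $\mathrm{Bin}(m-1,T_{ik})$, and $m\,d(i,j)$ is $\mathrm{Bin}(m,\mu_{ij})$. Apart from two terms, the squared row distance is a sum of iid variables in $[0,1]$ with mean $\|f_i-f_j\|^2$. Apply Bernstein's inequality and a union bound. ∎

The next lemma is the argument of Hütter and Rigollet (2016), applied to symmetric Bernoulli noise.

**Lemma 6.** *Suppose $\tau$ is independent of $A_{V,V}$ given the latent variables, and $\lambda=C_0\log n$. Then w.h.p., for all matrices $X$,*

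$$\|\hat\theta-\theta\|^2\le\|X-\theta\|^2+4\lambda\|\nabla X\|_1+4N .$$

*Proof.* Condition on $\tau$ and the latent variables. Let $E$ be $A_{V,V}-\theta$ with its diagonal set to zero. Hoeffding's inequality gives $\mathbb P(|\langle E,Y\rangle|>u\|Y\|)\le2e^{-u^2}$ for fixed $Y$.

Proposition 4 of Hütter and Rigollet states that the columns of the pseudoinverse $\nabla^\dagger$ have norm at most $C\sqrt{\log N}$. Hence w.h.p. $\|(\nabla^\dagger)^\top E\|_\infty\le\lambda$, and the projection of $E$ onto the constants has norm at most $\sqrt N$. The omitted diagonal also has norm at most $\sqrt N$. For $Y=\hat\theta-X$ we get

$$\langle A_{V,V}-\theta,Y\rangle\le\lambda\|\nabla Y\|_1+2\sqrt N\|Y\|.$$

By the optimality of $\hat\theta$,

$$
\|\hat\theta-\theta\|^2+\|Y\|^2-\|X-\theta\|^2\le2\langle A_{V,V}-\theta,Y\rangle+2\lambda(\|\nabla X\|_1-\|\nabla\hat\theta\|_1).
$$

The right side is at most $4\lambda\|\nabla X\|_1+4\sqrt N\|Y\|$, and $4\sqrt N\|Y\|\le\|Y\|^2+4N$. ∎

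The following deterministic fact lets us treat all tuning parameters at once.

**Lemma 7.** *For every ordering and every $\lambda>0$, the entries of $\hat\theta-A_{V,V}$ are at most $4\lambda$ in absolute value. If $U$ is obtained by clipping the entries of $\hat\theta$ to $[0,2a]$, then $\|\nabla U\|_1\le N^2a^2/\lambda$.*

*Proof.* The optimality conditions give $A_{V,V}-\hat\theta=\lambda\nabla^\top z$, where $\|z\|_\infty\le1$ and $z_e=\operatorname{sign}(\nabla\hat\theta)_e$ whenever $(\nabla\hat\theta)_e\neq0$. This proves the first claim.

Let $Y=\min(\hat\theta-2a,0)$ entrywise. This is a nondecreasing function of $\hat\theta$, so $\langle z,\nabla Y\rangle=\|\nabla Y\|_1$. Since $A\ge0$,

$$
\lambda\|\nabla U\|_1\le\lambda\|\nabla Y\|_1=\sum_{i,j}(\hat\theta_{ij}-A_{ij})(2a-\hat\theta_{ij})_+\le\sum_{i,j}\hat\theta_{ij}(2a-\hat\theta_{ij})_+\le N^2a^2 .\qquad∎
$$

### A.2 Proof of Theorem 1

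Work on the events of Lemmas 5 and 6. Let $e_i=\min_{k\in[m]}\|f_i-f_k\|_1$. Write

$$\|f_i-f_j\|^2=\langle f_i-f_j,f_i\rangle-\langle f_i-f_j,f_j\rangle,$$

and replace each second argument by its closest $f_k$ with $k\in[m]$. Lemma 5 then gives

$$
N^{-1}\|\theta_{i,\cdot}-\theta_{j,\cdot}\|^2\le2\delta(i,j)+e_i+e_j+5\zeta. \tag{1}
$$

Lemma 5 also gives $\delta(i,j)\le\|f_i-f_j\|_1+2\zeta$.

For symmetric nonnegative distances satisfying the triangle inequality, a closed NN tour is at most $\frac12\lceil\log_2N\rceil+\frac12$ times as long as a shortest one (Rosenkrantz et al., 1977, Theorem 1). This applies to $\delta$, so

$$
\sum_{l<N}\delta(\tau(l),\tau(l+1))\le CN\eta,\qquad \eta:=(\mathcal E_n+\zeta)\log n. \tag{2}
$$

Let $s=\lceil(\lambda^2/\eta)^{1/3}\rceil$, and note that $\lambda^2/\eta\ge1$ and $s\le N/2$. Cut the ordering into consecutive blocks $I$ of sizes between $s$ and $2s$. Let $I^+$ be the block after $I$, empty for the last block. Define

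$$W=\frac1s\sum_I\ \sum_{i\in I,\ j\in I\cup I^+}\|\theta_{i,\cdot}-\theta_{j,\cdot}\|^2 .$$

For each pair in this sum, $\delta(i,j)$ is at most the length of the tour across $I\cup I^+$. So (1) and (2) give $W\le CN^2s\eta$.

Let $P$ be the projection that averages over blocks, and put $X=P\theta P$. By symmetry,

$$\|X-\theta\|^2\le4\|\theta-P\theta\|^2\le4W.$$

Let $\bar\theta_I$ be the average of the rows in $I$. Jensen's inequality gives $\sum_I\|\bar\theta_I-\bar\theta_{I^+}\|^2\le W/s$, where the last block is omitted from the sum. Averaging contracts the $\ell_1$ norm, so

$$
\|\nabla X\|_1\le2\sum_I\|\bar\theta_I-\bar\theta_{I^+}\|_1\le2\sqrt{\frac{N^2}{s}\cdot\frac Ws}\le CN^2\sqrt{\eta/s}.
$$

Lemma 6 now yields $\mathrm{MSE}\le C(s\eta+\lambda\sqrt{\eta/s}+1/N)\le C(\lambda\eta)^{2/3}$, which is the first claim.

Now let $f\in\mathcal H(\alpha,L,r)$. Sorting by $\xi_i$ bounds the second term of $\mathcal E_n$ by $LN^{-\alpha}+r/N$. For the first term, split $[0,1]$ into equal intervals of length about $C\log n/n$. W.h.p. each contains a node of $[m]$ and $O(\log n)$ nodes of $V$, and all but $r$ of them lie within one piece. Hence $\mathcal E_n\le C(\log n/n)^\alpha$. ∎

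### A.3 Proof of Theorem 3

The classes are nested, so we may assume $\alpha\le1/3$. For a node $i$ with successor $i'$, put

$$x_i=\|f_i-f_{i'}\|^2+v_{i'}-v_i\le2.$$

By Lemma 5 and the greedy rule, every node $j$ visited after $i$ satisfies

$$x_i\le\|f_i-f_j\|^2+v_j-v_i+2\zeta. \tag{3}$$

Fix $w\in(0,1]$. Split $[0,1]$ into at most $Cw^{-1/\alpha}$ intervals, each of length at most $w^{1/\alpha}$ and contained in one piece. For two nodes in the same interval, $|v_i-v_j|\le\|f_i-f_j\|_\infty\le Lw$. Subdivide the nodes of each interval according to $v_i$, using bins of width $w^2$. This produces at most $Cw^{-1-1/\alpha}$ classes.

If $i$ is not the last visited node of its class, (3) gives $x_i\le(L^2+1)w^2+2\zeta$. Therefore, for every $u>0$,

$$\#\{i:x_i-2\zeta>u\}\le\min\big(N,\,Cu^{-(1+\alpha)/(2\alpha)}\big).$$

Integrate over $u$. The terms $v_{i'}-v_i$ telescope, so

$$\frac1N\sum_i\|f_i-f_{i'}\|^2\le C\big(n^{-2\alpha/(1+\alpha)}+\zeta\big).$$

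Lemma 5 and the Cauchy–Schwarz inequality give $\|\nabla\theta\|_1\le CN^2(n^{-\alpha/(1+\alpha)}+\sqrt\zeta)$. Apply Lemma 6 with $X=\theta$. ∎

### A.4 Ring graphons

Both lower bounds use the following family. Divide $[0,1/2]$ into $s\ge3$ equal intervals, called *periods*. Choose two continuous functions on $[0,1/2]$:

- a nondecreasing *position* $t$, with $t(0)=0$ and $t(x+1/(2s))=t(x)+1$;
- a function $\phi$ of period $1/(2s)$, with values in $[0,1/(4D)]^D$.

Let $\psi_1,\dots,\psi_D$ be the symmetric tent functions of height one on the $D$ equal subintervals of $[1/2,1]$. They have Lipschitz constant $4D$, integral $1/(4D)$, and squared norm $p:=1/(6D)$. For $0<a\le1/2$ and $0\le\omega\le1/(4D)$, define the symmetric function

$$
f(x,y)=\begin{cases}
a\big[1+\cos\big(2\pi(t(x)-t(y))/s\big)\big], & x,y\le1/2,\\
\sum_l\phi_l(x)\psi_l(y), & x\le1/2<y,\\
\omega\sum_l\psi_l(x)\psi_l(y), & x,y>1/2.
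\end{cases}
$$

On $(1/2,1]$ it is 1-Lipschitz in its first argument. So $f\in\mathcal H(\alpha,1,2)$ provided that, for all $x,y\le1/2$,

$$
\frac{2\pi a}{s}|t(x)-t(y)|\le|x-y|^\alpha,\qquad\|\phi(x)-\phi(y)\|_\infty\le|x-y|^\alpha. \tag{4}
$$

Call $i$ a *ring node* if $\xi_i\le1/2$ and *auxiliary* otherwise. Write $t_i=t(\xi_i)$. A shift by one period shows that $e^{2\pi\mathrm i t/s}$, $e^{4\pi\mathrm i t/s}$ and $\phi_le^{2\pi\mathrm i t/s}$ integrate to zero over $[0,1/2]$. Hence, for ring nodes $i,j$ and an auxiliary node $k$,

$$
\begin{aligned}
\int f_i&=\frac a2+\frac1{4D}\sum_l\phi_l(\xi_i),\\
T_{ij}&=\frac{a^2}2+\frac{a^2}4\cos\frac{2\pi(t_i-t_j)}s+p\,\langle\phi(\xi_i),\phi(\xi_j)\rangle,\\
T_{ik}&=\sum_l\psi_l(\xi_k)\Big[a\int_0^{1/2}\phi_l+\omega p\,\phi_l(\xi_i)\Big].
\end{aligned}\tag{5}
$$

Fix a constant $c_0>0$ and let $b\ge1$. A *sweep* of an ordering is a set of at most $sb/c_0$ consecutive ring nodes that has at least $c_0b$ nodes in each of at least $c_0s$ periods.

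**Lemma 8.** *Suppose $s\to\infty$, $a\ge1/n$ and $asb\to0$. Then w.h.p. every ordering with at least $c_0n/(sb)$ disjoint sweeps satisfies $\inf_{\lambda\ge0}\mathrm{MSE}(\tau,\lambda)\ge ca^2$.*

*Proof.* By Chebyshev's inequality, w.h.p. $V$ contains at least $N/3$ ring nodes, and they span at least $can^2$ edges. If $\lambda<1/8$, then $\hat\theta_{ij}>1/2$ on each such edge by Lemma 7, or trivially if $\lambda=0$. Since $\theta_{ij}\le2a\to0$, the MSE is at least $ca$.

Let $\lambda\ge1/8$, and take $U$ as in Lemma 7. Fix a sweep $I$ and a ring node $j\in V$. The angles at which the cosine is within $u$ of a given number form at most two arcs, of total length $O(\sqrt u)$. For a small constant $u$, such arcs meet fewer than $c_0s/2$ periods. Thus $\sum_{i\in I}(\theta_{ij}-y)^2\ge ca^2sb$ for every real $y$.

Take $y=U_{i_0j}$ with $i_0\in I$, and let $V_{I,j}$ be the variation of column $j$ of $U$ along $I$. For $i\in I$ we have $|U_{ij}-\theta_{ij}|\le|\hat\theta_{ij}-\theta_{ij}|$ and $(U_{ij}-y)^2\le2aV_{I,j}$. Therefore

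$$ca^2sb\le2\sum_{i\in I}(\hat\theta_{ij}-\theta_{ij})^2+4a|I|\,V_{I,j}.$$

Sum over the sweeps and over $j$, and apply Lemma 7:

$$ca^2n^2\le2\|\hat\theta-\theta\|^2+Casb\,\|\nabla U\|_1=2\|\hat\theta-\theta\|^2+o(a^2n^2).\qquad∎$$

### A.5 Proof of Theorem 2

**Construction.** Fix $0<\kappa<\min(\alpha/4,\varepsilon/3)$ and the constants

$$K=\lceil1/\kappa\rceil,\qquad B=9^{K+2},\qquad R=B^{K+1},\qquad M=10R.$$

Set

$$a=n^{-\alpha/3-\kappa},\qquad s=\lceil n^{\alpha/3-\kappa}\rceil,\qquad\gamma=\frac{\pi a^2}{2s}\asymp n^{-\alpha-\kappa}.$$

Let $D$ be the largest integer with $2^Ds\le n^{1-\kappa}$, and put $b=N/(2^{D+1}s)\asymp n^\kappa$. Then $asb\to0$.

List the vertices of $\{0,1\}^D$ along a Hamiltonian cycle of the cube, that is, a cyclic Gray code. Divide each period into $2^D$ equal intervals. On the $q$th interval let $g(x)$ equal the $q$th vertex, except on a final *ramp* of length $n^{-1-\kappa}$, where $g$ moves linearly to the next vertex. Take

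$$t(x)=2sx,\qquad\omega=\frac1{4D},\qquad\phi=\frac{M\gamma}{\omega p}\,g .$$

The amplitude of $\phi$ is $O(n^{-\alpha-\kappa}\log^2n)=o(n^{-\alpha(1+\kappa)})$. Also

$$\|g(x)-g(y)\|_\infty\le\min(1,n^{1+\kappa}|x-y|)\le(n^{1+\kappa}|x-y|)^\alpha.$$

Since $a\to0$, both conditions in (4) hold.

A *cell* consists of the nodes of $V$ in one interval, outside its ramp. A *lane* consists of the $s$ cells with the same value of $g$. The *strays* of a lane are the nodes of $V$ on ramps that lead to or from this value. Continuity forces us to include the ramps, and the main difficulty is that strays could lead the tour out of its lane.

W.h.p. every cell has between $b/2$ and $2b$ nodes. W.h.p. we also have the following property.

> **(W)** No arc of length $\log n$ in $\mathbb R/s\mathbb Z$ contains the positions of more than $K$ strays of one lane.

Indeed, a union bound over lanes and starting periods bounds the failure probability by $n(Cn^{-\kappa}\log n)^{K+1}\to0$.

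**The distance.** For ring nodes define

$$\rho(i,j)=\max\big(|t_i-t_j|,\ M\|g(\xi_i)-g(\xi_j)\|_\infty\big),$$

where $|t_i-t_j|$ is the distance in $\mathbb R/s\mathbb Z$. A ring node of $V$ at $\rho$-distance less than $M$ from a lane belongs to that lane or is one of its strays. This is because a cube edge not incident to a vertex is at $\ell_\infty$ distance one from that vertex.

W.h.p. every subinterval of $[0,1]$ of length $n^{-1/2}$ contains some $\xi_k$ with $k\in[m]$. Let $i,j\in V$ be ring nodes. By (5), the maximum of $|T_{ik}-T_{jk}|$ over ring nodes $k\in[m]$ is

$$(1+o(1))\frac{a^2}2\Big|\sin\frac{\pi(t_i-t_j)}s\Big|+o(\gamma).$$

The maximum over auxiliary $k\in[m]$ is $(1+o(1))M\gamma\|g(\xi_i)-g(\xi_j)\|_\infty$. All the inner products involved are at most $a^2$, and $\zeta(a^2)=o(\gamma)$ because $\alpha<3/4$. By Lemma 5, uniformly in $i$ and $j$,

$$\min(\delta(i,j)/\gamma,\,M)=\min(\rho(i,j),\,M)+o(1).$$

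If instead $j$ is auxiliary, any ring node $k\in[m]$ has $T_{ik}\ge a^2/4$ and $T_{jk}=o(a^2)$. So $\delta(i,j)\ge a^2/5>M\gamma$.

There is thus a sequence $\eta\to0$ such that cells have $\rho$-diameter at most $\eta$ and every NN ordering obeys the following rule.

> **(G)** Suppose the tour is at a ring node $i$, and an unvisited ring node $j$ has $\rho(i,j)\le M/2$. Then the next node $i'$ is a ring node with $\rho(i,i')\le\rho(i,j)+\eta$.

The rest of the proof is deterministic, and all distances refer to $\rho$.

**Following a lane.** Fix a lane, and count time from the first visit to one of its cells. Label that cell $0$, and label the others in circular order by the integers in $(-s/2,s/2]$. Let $H_u$ be the smallest integer interval that contains the labels met up to time $u$. Let $u_1$ be the first time at which $H_u\not\subset(-s/4,s/4)$.

For $u<u_1$, the two cells adjacent to $H_u$ form the *frontier*. They are entirely unvisited. Let $w_u$ be the larger of $1$ and the distance from the current node to the frontier. Then $w_0\le2$.

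Suppose $u<u_1$ and $w_0,\dots,w_u\le R$. We record three facts.

**(i)** By (G), the next step has length at most $2w_u$. It ends within $3w_u<M$ of the current frontier, hence in the lane or at one of its strays. If $H_{u+1}=H_u$, then $w_{u+1}\le3w_u$. Otherwise $w_{u+1}\le2$, unless $u+1=u_1$.

**(ii)** Once a cell is entered, it is exhausted before another cell is entered. To see this, suppose the tour is in a cell that has an unvisited node $j$. Until $j$ is visited, (G) shows that a distance $x$ from $j$ becomes at most $2x+\eta$ after one step. So for $K+1$ steps, or until it reaches $j$, the tour stays within $2^{K+2}\eta=o(1)$ of $j$. It then meets only this cell and strays, and by (W) it must return to the cell.

**(iii)** If a step enlarges $H_u$ and skips some cells, call the skipped cells a *gap*, and call the node at which the step starts its *creator*. The creator is a stray. Indeed, from a node in a cell, the skipped frontier cell would be closer by at least $1-2\eta$, contrary to (G). By (i), a gap created at time $u$ has diameter at most $3w_u$ and lies within $6R$ of its creator. Each stray creates at most one gap.

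We claim that $w_u\le R$ for all $u<u_1$. Suppose not, and let $u^*<u_1$ be the first time with $w_{u^*}>R$. We first prove:

> **(∗)** If $u\le u^*$ and $w_u\ge B$, then at some time $u'<u$ the tour is at a stray within $21R$ of the node visited at time $u$, and $w_{u'}>w_u/B$.

Let $u_0$ be the first time with $H_{u_0}=H_u$, so that $w_{u_0}\le2$. During $[u_0,u]$ the frontier is fixed, the tour stays within $3R$ of it, and each step has length at most $2R$. If the tour comes within $3R$ of both frontier cells, these cells are within $8R$ of each other. In either case, the nodes visited during $[u_0,u]$ are within $15R$ of one another.

For $l=1,\dots,K+1$, select the node visited at the first time in $[u_0,u]$ at which $w$ exceeds $9^{-l}w_u$. This time is later than $u_0$, and by (i) the value of $w$ then lies in $(9^{-l}w_u,\,3\cdot9^{-l}w_u]$. Distance to the frontier is 1-Lipschitz, so the selected nodes are pairwise more than $3w_u/B$ apart.

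Each selected node is a stray or lies in a gap created before time $u_0$. Indeed, the cells met before $u_0$ are exhausted by (ii), and $w\le2$ on the cell met at $u_0$. Assign to each selected node a stray: the node itself if it is a stray, and otherwise the creator of its gap.

All these strays are within $21R$ of the node visited at time $u$. By (W), two selected nodes receive the same stray, and so they lie in the same gap. This gap has diameter greater than $3w_u/B$. By (iii), its creator satisfies (∗).

Since $w_{u^*}>B^{K+1}$, we can apply (∗) $K+1$ times in succession, starting from $u^*$. We obtain $K+1$ distinct strays within $21(K+1)R$ of one node. This contradicts (W) and proves the claim.

**Conclusion.** During $[0,u_1]$ the tour visits only the lane and its strays. By (W) the lane has $O(s/\log n)$ strays, so by (iii) only $o(s)$ cells lie in gaps. By (ii), the tour exhausts at least $s/5$ cells in this time. It visits at most $3sb$ nodes, so this part of the tour is a sweep.

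Sweeps of different lanes are disjoint, since each starts in its own lane and meets no other lane. There are $2^D\asymp n/(sb)$ lanes. Lemma 8 gives

$$\inf_{\lambda\ge0}\mathrm{MSE}(\tau,\lambda)\ge cn^{-2\alpha/3-2\kappa}\ge n^{-2\alpha/3-\varepsilon}.\qquad∎$$

### A.6 Proof of Theorem 4

**Construction.** Let $\beta=\alpha/(2+2\alpha)$. Then $\beta\le1/8$ and $\alpha(1-2\beta)=2\beta$. Fix $0<\kappa<\min(\beta/8,\varepsilon/5)$, and set

$$
a=n^{-\beta-2\kappa},\qquad s=\lceil n^\beta\rceil,\qquad J=\lceil n^{2\beta}\rceil,\qquad\gamma=a^2\sin^2(\pi/s)\asymp n^{-4\beta-4\kappa}.
$$

Let $D_0$ be the largest integer with $2^{D_0}sJ\le n^{1-\kappa}$. Put $D=2D_0+1$ and $b=n^\kappa$. Again $asb\to0$.

Divide each period into $2^{D_0}$ equal blocks, one for each word in $\{0,1\}^{D_0}$, in a fixed order. The blocks have length $\ell\asymp n^{2\beta+\kappa-1}$. We define the position $t$, a word $g$ and a *level* $h$ as follows.

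- On the first half of a block, $t$ equals the index of the period, counted from $0$, and $g$ equals the word of the block. The level descends from $J+1$ to $1$ and climbs back. It does so through $2J$ linear ramps, each of height one and length $\ell_0=n^{4\beta-2-6\kappa}$, separated by $2J-1$ flat intervals of equal length.
- On the second half, $h=J+1$, and $(t,g)$ moves linearly to its value on the next block. In the final block it moves to position $s$ and the first word.

Take $\omega=0$ and

$$\phi=\big(\Lambda g,\ \Lambda(\mathbf 1-g),\ \Gamma h\big),\qquad\Lambda=\sqrt{\gamma/p},\qquad\Gamma=16D^2\gamma .$$

For $\Delta=|x-y|$ we have

$$
\begin{aligned}
|t(x)-t(y)|&\le\min(1,2\Delta/\ell)+2s\Delta,\\
\|g(x)-g(y)\|_\infty&\le\min(1,2\Delta/\ell),\\
|h(x)-h(y)|&\le\min(1,\Delta/\ell_0)+CJ\min(1,\Delta/\ell).
\end{aligned}
$$

The quantities $a/s$, $\Lambda$ and $\Gamma J$ are $o(n^{-2\beta})=o(\ell^\alpha)$. Also $\Gamma=o(n^{-4\beta-2\kappa})=o(\ell_0^\alpha)$. Since $\min(1,x)\le x^\alpha$, condition (4) holds.

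A *cell* consists of the nodes of $V$ on the flat intervals of one block at one level $h\in[J]$. A *lane* consists of the $s$ cells with a given word and level, arranged in a circle. *Strays* are the nodes of $V$ on ramps. W.h.p. every cell has size of order $b$. The expected number of strays is $O(n^{4\beta-7\kappa})$, so w.h.p. their number $S$ is $O(n^{4\beta-6\kappa})$. Since $\beta\le1/8$,

$$(S+1)sb=O(n^{5\beta-5\kappa})=o(2^{D_0}). \tag{6}$$

**The distance.** All $\mu_{ij}$ are at most $2a$, and $\zeta(2a)=o(\gamma)$ because $4\beta\le1/2$ and $3\kappa<\beta/2$. By Lemma 5, w.h.p. $d(i,j)=\mu_{ij}+o(\gamma)$ uniformly.

An auxiliary node has $\int f_j=o(a)$, a ring node has $\int f_j\ge a/2$, and all $T_{ij}$ are $O(a^2)$. So the tour always prefers auxiliary nodes, and it exhausts them before its second ring node. Reclassify the first two ring nodes of the tour as strays, removing them from their cells if necessary. This preserves (6) and the order of the cell sizes. Every later step goes from a ring node to a ring node.

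Write $g_i=g(\xi_i)$ and $h_i=h(\xi_i)$. Let

$$\chi_{ij}=\langle g_i,\mathbf 1-g_j\rangle+\langle\mathbf 1-g_i,g_j\rangle\in[0,D_0],$$

which is the Hamming distance when $g_i$ and $g_j$ are binary words. By (5) and $\Gamma^2J^2=o(\gamma)$, a step from $i$ minimizes

$$
\frac{\sin^2(\pi(t_i-t_j)/s)}{\sin^2(\pi/s)}+2\chi_{ij}+4Dh_j \tag{7}
$$

over the unvisited nodes $j$, up to a uniform error $o(1)$.

Call a cell *live* if it has an unvisited node and *dead* otherwise. The *neighbors* of a cell are the two adjacent cells in its lane. Formula (7) has three consequences.

**(a)** When the tour visits a cell with position $t$ and level $h$, all cells with position $t$ and lower level are dead. A node in such a cell would have been cheaper by at least $4D-2D_0>1$.

**(b)** Suppose the tour has just visited a node of a cell $Q$ at level $h$, and the next node is neither a stray nor in a cell of lower level. If $Q$ is live, the next node is in $Q$. If $Q$ is dead but has a live neighbor, the next node is in a neighbor. Indeed, after subtracting $4Dh$, the cost (7) is $0$ in $Q$ and $1$ in its neighbors. It is at least $2$ in all other cells of level at least $h$, and at level $J+1$.

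**(c)** If the tour moves from a cell $Q$ to a cell $Q'$ of lower level, then $Q'$ has a dead neighbor. By (a), the two positions differ, say by $k$ around the circle, where $1\le k\le s/2$. We have

$$\sin^2\frac{\pi k}s-\sin^2\frac{\pi(k-1)}s=\sin\frac\pi s\,\sin\frac{\pi(2k-1)}s\ge\sin^2\frac\pi s .$$

So a neighbor of $Q'$ one position closer to $Q$ would be cheaper by at least $1$, and it must be dead.

**Few lanes are left unfinished.** Let $\Phi$ be the total number of maximal runs of live cells in the lanes that contain a dead cell. Initially $\Phi=0$. When a cell dies, $\Phi$ changes by $+1$, $0$ or $-1$ according as the cell has two, one or no live neighbors.

Consider the tour after an increase of $\Phi$. Until it visits a stray or $\Phi$ decreases, (b) and (c) show by induction that every node it visits lies in a cell with a dead neighbor. The death of such a cell cannot increase $\Phi$. Any two increases are therefore separated by a visit to a stray or by a decrease. Hence

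$$\Phi\le S+1\quad\text{at all times}. \tag{8}$$

**Conclusion.** Fix a level $h\in[J]$, and consider the first visit to a cell of that level. By (a), every lane of lower level then contains a dead cell. By (8), at most $C(S+1)sb$ unvisited nodes remain in cells of lower level.

By (b), once the tour first enters a lane of level $h$, it goes around the circle and exhausts that lane, unless it is interrupted by a stray or by one of those remaining nodes. Different lanes are interrupted by different nodes. By (6), all but $o(2^{D_0})$ of the $2^{D_0}$ lanes at level $h$ are traversed without interruption, and each of these is a sweep.

Summing over levels gives $(1-o(1))J2^{D_0}\asymp n/(sb)$ disjoint sweeps. Lemma 8 yields

$$\inf_{\lambda\ge0}\mathrm{MSE}(\tau,\lambda)\ge cn^{-2\beta-4\kappa}\ge n^{-\alpha/(1+\alpha)-\varepsilon}.\qquad∎$$
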